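\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,indentfirst}
\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of order-one convergence for\\
Schr\"odinger--F\"ollmer samplers with temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger--F\"ollmer samplers approximate a distribution on $\R^d$ by
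discretizing a diffusion that reaches it at time one. Wang and Zhang
(arXiv:2512.23965) bounded the $L^2$-Wasserstein error by $\mathcal O(dh)$ for
step-size $h$, with a further term $\mathcal O(\sqrt{d/M})$ when the drift is
estimated from $M$ Gaussian samples. We give a short, self-contained proof of
both bounds. Along the diffusion the drift is a bounded martingale, and the
accumulated discretization error is $h$ times an average of sums of its
increments over disjoint intervals. Pythagoras' theorem then gives order one.
The proof never differentiates the drift and contains no stochastic integral.
It also makes the additional smoothness assumption of Wang and Zhang
unnecessary, and removes the factors $d$ and $\sqrt d$ from their bounds.
\end{abstract}

\section{Introduction}

Many computations in statistics and physics require samples from a distribution
\[
  \mu(\mathrm dx)\propto e^{-V(x)}\dd x,\qquad x\in\R^d,
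\]
whose normalizing constant is unknown. Langevin algorithms approach $\mu$ in the
long-time limit, which can be slow when $\mu$ has several modes. The
Schr\"odinger--F\"ollmer diffusion \cite{Follmer} instead starts at the origin
and has law exactly $\mu$ at time one. At temperature $\beta>0$ it reads
\begin{equation}\label{eq:sde}
  \mathrm dX_t=f(X_t,t)\dd t+\sqrt\beta\dd W_t,\qquad X_0=0,\qquad t\in[0,1],
\end{equation}
where the drift $f$, defined in \eqref{eq:drift}, is built from the density $g$
of $\mu$ with respect to $\N(0,\beta\Id)$. The Euler scheme for \eqref{eq:sde}
is called the Schr\"odinger--F\"ollmer sampler (SFS).

Huang et al.\ \cite{Huang} introduced the SFS for $\beta=1$ and proved an error
bound $\mathcal O(\sqrt{dh})$ in the $L^2$-Wasserstein distance; see also
\cite{Jiao}. Wang and Zhang \cite{WZ} added the temperature and obtained the
bound $\mathcal O(dh)$, or $\mathcal O(dh+\sqrt{d/M})$ with a Monte Carlo
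drift. They expand $f(X_t,t)$ by It\^o's formula and estimate the four resulting
terms separately. To do so they assume a bound on $D^2f$ and a bound on
$\partial_tf$ that is singular at $t=1$.

Shorter arguments start from the known fact that $f(X_t,t)$ is a martingale
\cite{Follmer,Lehec}. For diffusion models, Beyler and Bach \cite{BB} obtained
order one from cancellation between the errors of different steps. The closest
result to ours is Koike's \cite[Theorem~3.1]{Koike}. It is stated for denoising
diffusion models, but after rescaling it gives $\mathcal O(\sqrt d\,h)$ for the
SFS with exact drift, assuming only that the drift is Lipschitz. That analysis
uses an explicit martingale representation of the drift, a bias--variance
decomposition, and a separate estimate for the initialization at a positive
time. Kaneko and Nakano \cite{KN} combined orthogonality of the increments of
the drift with Girsanov's theorem to obtain order $1/2$ in total variation.
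This suggests the following question.

\medskip
\emph{Is orthogonality by itself enough for order one, with no expansion or
representation of the drift?}
\medskip

We show that it is. Suppose, as in \cite{WZ}, that $g$ and $\nabla g$ are
$L_g$-Lipschitz and that $g\ge\rho>0$. We prove the following bounds, with
explicit constants $C$ depending only on $L_g/\rho$ and $\beta$.
\begin{itemize}
\item With the exact drift, the output $Y_1$ satisfies
  $\W(\Law(Y_1),\mu)\le Ch$.
\item With the Monte Carlo drift, the output $\widetilde Y_1$ satisfies
  $\W(\Law(\widetilde Y_1),\mu)\le Ch+C/\sqrt M$.
\end{itemize}
Since $d\ge1$, these imply the two main results of \cite{WZ}, Theorems~3.4
and~3.7.

The martingale property and its use in error analysis belong to the works cited
above. The simplification offered here has two parts.
\begin{itemize}
\item[(1)] We sum over the time steps before integrating within a step. The
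  whole discretization error is then bounded by one application of Pythagoras'
  theorem; see \eqref{eq:pyth}. This replaces both the It\^o expansion of
  \cite{WZ} and the representation formula of \cite{Koike}, and the triangle
  inequality suffices to propagate the error.
\item[(2)] We derive everything needed about the diffusion, including
  $X_1\sim\mu$, from Bayes' formula, Stein's identity and L\'evy's
  characterization of Brownian motion. The heat equation and Girsanov's theorem
  are not needed.
\end{itemize}

Section~\ref{sec:diffusion} constructs the diffusion, Section~\ref{sec:samplers}
states the error bounds, and Section~\ref{sec:proof} proves them.
Section~\ref{sec:conclusion} concludes. The appendix, on which the main proof
does not depend, treats a gradient-free variant of the Monte Carlo drift.

\section{The Schr\"odinger--F\"ollmer diffusion with temperatures}
\label{sec:diffusion}

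\subsection{Notation and standard facts}

We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{L^r}=(\E\|Z\|^r)^{1/r}$
for a random vector $Z$. The distance $\W(\nu,\nu')$ is the infimum of
$\|Z-Z'\|_{L^2}$ over all pairs with $Z\sim\nu$ and $Z'\sim\nu'$. The letter
$\xi$ always denotes a standard Gaussian vector in $\R^d$.

Let $Z\sim\N(0,s\Id)$, and let $\varphi\in C^1(\R^d)$ have bounded gradient.
Stein's identity, which is an integration by parts, and the Gaussian Poincar\'e
inequality \cite[Theorem~3.20]{BLM} state that
\begin{equation}\label{eq:gauss}
  \E[Z\varphi(Z)]=s\,\E[\nabla\varphi(Z)],\qquad
  \Var\varphi(Z)\le s\,\E\|\nabla\varphi(Z)\|^2 .
\end{equation}
L\'evy's characterization \cite[Theorem~3.3.16]{KS} states that a continuous
martingale $W$ in $\R^d$ with $W_0=0$ and quadratic covariations
$[W^i,W^j]_t=\delta_{ij}t$ is a standard Brownian motion.

\subsection{The process and its drift}

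Fix $\beta>0$; we omit it from the notation for $g$ and $f$. Our only hypothesis
consists of Assumptions~2.1 and~2.2 of \cite{WZ}.

\begin{assumption}\label{ass}
The target $\mu$ has a density $g$ with respect to $\N(0,\beta\Id)$ such that
$g$ and $\nabla g$ are $L_g$-Lipschitz and $g\ge\rho>0$.
\end{assumption}

Put $K=L_g/\rho$, $L_f=\beta K(1+K)$ and $\sigma_t=\sqrt{\beta(1-t)}$. The drift
in \eqref{eq:sde} is
\begin{equation}\label{eq:drift}
  f(x,t)=\beta\,\frac{\nabla q(x,t)}{q(x,t)},\qquad
  q(x,t)=\E[g(x+\sigma_t\xi)].
\end{equation}
Since $\|\nabla g\|\le L_g$, we have $\nabla q(x,t)=\E[\nabla g(x+\sigma_t\xi)]$
and $\|f\|\le\beta K$. For $a,a'\in\R^d$ with $\|a\|\le L_g$, and for
$b,b'\ge\rho$,
\begin{equation}\label{eq:quot}
  \Big\|\frac ab-\frac{a'}{b'}\Big\|
  =\frac1{b'}\Big\|a-a'+(b'-b)\frac ab\Big\|
  \le\frac{\|a-a'\|+K|b-b'|}{\rho}.
\end{equation}
Any average $\bar g$ of translates of $g$ inherits the three bounds in
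Assumption~\ref{ass}. Hence, by \eqref{eq:quot},
\begin{equation}\label{eq:lip}
  \beta\,\nabla\bar g/\bar g\ \text{ is $L_f$-Lipschitz.}
\end{equation}
In particular $f(\cdot,t)$ is $L_f$-Lipschitz, so \eqref{eq:sde} has a unique
strong solution, which we may realize on any convenient probability space.

The next proposition is known \cite{Follmer,Lehec}, and we prove it to keep the
argument self-contained. The Bayes step is the usual one, as in
\cite[Lemma~2.1]{KN}. Identifying the drift by integration by parts is an idea
of F\"ollmer \cite{Follmer}.

\begin{prop}\label{prop:process}
Under Assumption~\ref{ass}, there are a Brownian motion $W$ and a solution $X$
of \eqref{eq:sde} such that $X_1\sim\mu$ and $u_t:=f(X_t,t)$, $t\in[0,1]$, is a
martingale.
\end{prop}

\begin{proof}
Let $X/\sqrt\beta$ be a standard Brownian motion under a measure $\PP_0$, with
augmented natural filtration $(\F_t)$. Define the equivalent probability measure
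$\mathrm d\PP=g(X_1)\dd\PP_0$. Under $\PP$ we have $X_1\sim\mu$, and each $X_t$
is integrable because $g$ grows at most linearly. As
$u_1=\beta\nabla g(X_1)/g(X_1)$, Bayes' formula gives
\[
  \E[u_1\mid\F_t]
  =\frac{\beta\,\E_0[\nabla g(X_1)\mid\F_t]}{\E_0[g(X_1)\mid\F_t]}
  =\frac{\beta\,\nabla q(X_t,t)}{q(X_t,t)}=u_t .
\]
So $u$ is a $\PP$-martingale.

Let $s<t$. Under $\PP_0$ the increment $X_t-X_s\sim\N(0,\beta(t-s)\Id)$ is
independent of the pair $(\F_s,X_1-X_t)$. Stein's identity in this increment
gives
\[
  \E_0[(X_t-X_s)\,g(X_1)\mid\F_s]=\beta(t-s)\,\E_0[\nabla g(X_1)\mid\F_s].
\]
Dividing by $\E_0[g(X_1)\mid\F_s]$, we obtain
\[
  \E[X_t-X_s\mid\F_s]=(t-s)\,u_s=\E\Big[\int_s^tu_r\dd r\Bigm|\F_s\Big].
\]
Thus $W_t:=\beta^{-1/2}\big(X_t-\int_0^tu_r\dd r\big)$ is a continuous
$\PP$-martingale. Quadratic covariations are unaffected by an equivalent change
of measure and by subtracting a process with Lipschitz paths, so
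$[W^i,W^j]_t=\delta_{ij}t$. By L\'evy's characterization, $W$ is a Brownian
motion under $\PP$. Its definition is \eqref{eq:sde}.
\end{proof}

From now on we work under $\PP$ with this pair $(X,W)$.

\section{The samplers and their error bounds}\label{sec:samplers}

Let $N\ge1$ be an integer, $h=1/N$, $t_n=nh$ and
$\Delta W_n=W_{t_{n+1}}-W_{t_n}$.

\subsection{The sampler with exact drift}

When $f$ can be evaluated, the SFS is
\begin{equation}\label{eq:exact}
  Y_{t_{n+1}}=Y_{t_n}+hf(Y_{t_n},t_n)+\sqrt\beta\,\Delta W_n,\qquad
  Y_0=0,\qquad 0\le n<N.
\end{equation}

\begin{thm}[Exact drift]\label{thm:exact}
Under Assumption~\ref{ass}, for every $N\ge1$,
\[
  \W(\Law(Y_1),\mu)\le\|X_1-Y_1\|_{L^2}\le\beta Ke^{L_f}\,h .
\]
\end{thm}

Accuracy $\epsilon$ is therefore reached in $\mathcal O(1/\epsilon)$ steps,
compared with $\mathcal O(d/\epsilon)$ in \cite{WZ}. In both counts $L_g$,
$\rho$ and $\beta$ are held fixed. For a particular family of targets these
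parameters may themselves depend on $d$.

\subsection{The sampler with inexact drift}

Let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors, defined on a
product extension of the probability space and hence independent of $(X,W)$.
They are drawn once and used at every step. The Monte Carlo drift of
\cite[(3.9)]{WZ} is
\begin{equation}\label{eq:mcdrift}
  \widetilde f(x,t)=\beta\,\frac{\nabla\widetilde q(x,t)}{\widetilde q(x,t)},
  \qquad \widetilde q(x,t)=\frac1M\sum_{j=1}^Mg(x+\sigma_t\xi_j),
\end{equation}
and the corresponding sampler is
\begin{equation}\label{eq:inexact}
  \widetilde Y_{t_{n+1}}=\widetilde Y_{t_n}
  +h\widetilde f(\widetilde Y_{t_n},t_n)+\sqrt\beta\,\Delta W_n,\qquad
  \widetilde Y_0=0,\qquad 0\le n<N.
\end{equation}

\begin{thm}[Inexact drift]\label{thm:inexact}
Under Assumption~\ref{ass}, for all $N,M\ge1$,
\[
  \W(\Law(\widetilde Y_1),\mu)\le\|X_1-\widetilde Y_1\|_{L^2}
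  \le\beta Ke^{L_f}\Big(h+\frac{1+K\sqrt\beta}{\sqrt M}\Big).
\]
\end{thm}

Accuracy $\epsilon$ now takes $NM=\mathcal O(\epsilon^{-3})$ evaluations of $g$
and $\nabla g$, compared with $\mathcal O(d^2\epsilon^{-3})$ in \cite{WZ}.
Table~\ref{tab} sets the three order-one analyses side by side. Koike's
hypothesis is weaker than ours, since it allows an unbounded drift.

\begin{table}[ht]
\centering\small
\caption{Order-one bounds for the SFS in the $L^2$-Wasserstein distance.}
\label{tab}
\smallskip
\begin{tabular}{lllcc}
\toprule
 & Hypotheses & Main tool & Step error & Monte Carlo error\\
\midrule
\cite{WZ} & Ass.~\ref{ass}, bounds on $D^2f$, $\partial_tf$
  & It\^o expansion & $dh$ & $\sqrt{d/M}$\\
\cite{Koike} & Lipschitz drift & Representation of $u$ & $\sqrt d\,h$ & --\\
Here & Ass.~\ref{ass} & Pythagoras & $h$ & $1/\sqrt M$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}\label{rem:free}
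In \cite[(3.9)]{WZ} the definition \eqref{eq:mcdrift} is followed by a second
expression, in which $\nabla\widetilde q$ is replaced by
\begin{equation}\label{eq:p}
  p(x,t)=\frac1{M\sigma_t}\sum_{j=1}^M\xi_j\,g(x+\sigma_t\xi_j),\qquad t<1.
\end{equation}
The two are equated there, but Stein's identity only gives
$\E p=\E\nabla\widetilde q$. For example, if $g\equiv1$, then
$\nabla\widetilde q=0$ while $p\ne0$ almost surely. The proof in \cite{WZ}
concerns \eqref{eq:mcdrift}: it uses the deterministic Lipschitz constant $L_f$,
which $\beta p/\widetilde q$ need not have. In Appendix~\ref{app} we prove the
bound of \cite{WZ} for the second estimator as well when $M\ge d$, that is,
when $\sqrt{d/M}\le1$. We make no claim about that estimator when $M<d$.
\end{rem}

\section{Proof of Theorems~\ref{thm:exact} and~\ref{thm:inexact}}
\label{sec:proof}

As in \cite{WZ}, we treat the two samplers together by writing
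\begin{equation}\label{eq:unified}
  \hat Y_{t_{n+1}}=\hat Y_{t_n}+h\hat f(\hat Y_{t_n},t_n)+\sqrt\beta\,\Delta W_n,
  \qquad \hat Y_0=0,
\end{equation}
where the drift $\hat f$ may be random.

\begin{prop}\label{prop:error}
Let Assumption~\ref{ass} hold. Suppose that, for each $n<N$, the map
$\hat f(\cdot,t_n)$ is $L_f$-Lipschitz and
$\|f(X_{t_n},t_n)-\hat f(X_{t_n},t_n)\|_{L^2}\le\delta$. Then
\[
  \|X_1-\hat Y_1\|_{L^2}\le e^{L_f}(\beta Kh+\delta).
\]
\end{prop}

\begin{proof}
For $0\le s\le h$ and $n\le N$, put $D_n(s)=\sum_{i<n}(u_{t_i+s}-u_{t_i})$.
Subtracting \eqref{eq:unified} from \eqref{eq:sde} gives
\begin{equation}\label{eq:error}
  X_{t_n}-\hat Y_{t_n}=\int_0^hD_n(s)\dd s
  +h\sum_{i<n}\big(f(X_{t_i},t_i)-\hat f(\hat Y_{t_i},t_i)\big).
\end{equation}
Increments of the bounded martingale $u$ over non-overlapping intervals are
orthogonal in $L^2$, to each other and to $u_0$. So $D_n(s)$ is orthogonal to
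\[
  u_1-D_n(s)=u_0+\sum_{i<n}(u_{t_{i+1}}-u_{t_i+s})+(u_1-u_{t_n}),
\]
and Pythagoras' theorem yields
\begin{equation}\label{eq:pyth}
  \|D_n(s)\|_{L^2}\le\|u_1\|_{L^2}\le\beta K .
\end{equation}
Set $\varepsilon_n=\|X_{t_n}-\hat Y_{t_n}\|_{L^2}$. The $i$th summand in
\eqref{eq:error} has $L^2$-norm at most $\delta+L_f\varepsilon_i$, so the
triangle inequality gives
\[
  \varepsilon_n\le\beta Kh+\delta+L_fh\sum_{i<n}\varepsilon_i .
\]
By induction,
$\varepsilon_n\le(1+L_fh)^n(\beta Kh+\delta)\le e^{L_f}(\beta Kh+\delta)$.
\end{proof}

Since $X_1\sim\mu$, the first inequality in each theorem follows from the
definition of $\W$. It remains to find $\delta$.

\subsection{Proof of Theorem~\ref{thm:exact}}

By \eqref{eq:lip}, Proposition~\ref{prop:error} applies with $\hat f=f$ and
$\delta=0$.\qed

\subsection{Proof of Theorem~\ref{thm:inexact}}

By \eqref{eq:lip}, $\widetilde f(\cdot,t)$ is $L_f$-Lipschitz for every
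realization of the $\xi_j$. Its error is bounded by a variance computation, as
in \cite[Lemma~A.6]{Huang}. At a fixed point $(x,t)$, the quantities
$\widetilde q$ and $\nabla\widetilde q$ are averages of $M$ independent terms
with means $q$ and $\nabla q$. We have $\|\nabla g\|\le L_g$, and
$\Var g(x+\sigma_t\xi)\le\beta L_g^2$ by \eqref{eq:gauss}. Hence
\eqref{eq:quot} gives
\[
  \|f(x,t)-\widetilde f(x,t)\|_{L^2}
  \le\frac\beta\rho\Big(\frac{L_g}{\sqrt M}+K\,\frac{\sqrt\beta\,L_g}{\sqrt M}\Big)
  =\frac{\beta K(1+K\sqrt\beta)}{\sqrt M}=:\delta .
\]
Since $X$ is independent of the $\xi_j$, the same bound holds with
$(X_{t_n},t_n)$ in place of $(x,t)$. Now apply Proposition~\ref{prop:error}
with $\hat f=\widetilde f$.\qed

\begin{rem}
The Poincar\'e inequality serves only to remove the dimension. The direct
estimate
$\Var g(x+\sigma_t\xi)\le\E|g(x+\sigma_t\xi)-g(x)|^2\le\beta L_g^2d$
already gives the term $\sqrt{d/M}$ of \cite{WZ}.
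\end{rem}

\section{Conclusion}\label{sec:conclusion}

Order-one convergence of the SFS follows from two properties of its drift: it is
Lipschitz in space, and it is a bounded martingale along the diffusion. This
explains why \cite[Assumption~3.1]{WZ} can be dropped. Three of the four terms
estimated there, namely $\partial_tf$, $(Df)f$ and $\frac\beta2\Delta f$, add up
to zero. Both the singularity at $t=1$ and the factor $d$ come from bounding
them one at a time.

\appendix
\section{The gradient-free estimator}\label{app}

\begin{prop}
Let Assumption~\ref{ass} hold and let $M\ge d$. Let $\hat Y$ be given by
\eqref{eq:unified} with $\hat f=\beta p/\widetilde q$, where $p$ is defined in
\eqref{eq:p}. Then
\[
  \W(\Law(\hat Y_1),\mu)\le\|X_1-\hat Y_1\|_{L^2}\le C\big(h+\sqrt{d/M}\big),
\]
where $C$ depends only on $L_g$, $\rho$ and $\beta$.
\end{prop}

\begin{proof}
We use two more Gaussian facts. First, if $F$ is $\ell$-Lipschitz and $Z$ is a
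standard Gaussian vector, then $\E e^{F(Z)}\le e^{\E F(Z)+\ell^2/2}$
\cite[Theorem~5.5]{BLM}. Second, the $d\times M$ matrix $\Xi$ with columns
$\xi_j$ satisfies $\E\|\Xi\|_{\mathrm{op}}\le\sqrt d+\sqrt M$
\cite[Theorem~7.3.1]{Vershynin}. Put $\Lambda=\|\Xi\|_{\mathrm{op}}/\sqrt M$,
which is a $1$-Lipschitz function of the entries of $\Xi$. Since $\E\Lambda\le2$
and $\E g(\sqrt\beta\,\xi)=1$, the first fact gives
\begin{equation}\label{eq:moments}
  \E e^{c\Lambda}\le e^{2c+c^2/2}\quad(c>0),\qquad
  \E\big[g(\sqrt\beta\,\xi)^9\big]\le C .
\end{equation}

\emph{A pathwise bound.} We have $p(x,t)-p(y,t)=\Xi v/(M\sigma_t)$, where each
entry of $v\in\R^M$ has modulus at most $L_g\|x-y\|$. So $p(\cdot,t)$ is
Lipschitz with constant $\Lambda L_g/\sigma_t$, and \eqref{eq:quot} gives
\[
  \|f(X_{t_i},t_i)-\hat f(\hat Y_{t_i},t_i)\|
  \le\delta_i+\beta K\Big(\frac\Lambda{\sigma_{t_i}}+K\Big)
  \|X_{t_i}-\hat Y_{t_i}\| ,
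\]
where $\delta_i$ is the value of
$\frac\beta\rho(\|p-\nabla q\|+K|\widetilde q-q|)$ at $(X_{t_i},t_i)$. Put
$S_n=\int_0^hD_n(s)\dd s$, and note that
$h\sum_{i<N}\sigma_{t_i}^{-1}\le\int_0^1\sigma_t^{-1}\dd t=2/\sqrt\beta$. The
identity \eqref{eq:error} holds for any $\hat f$, so the discrete Gronwall
inequality yields
\begin{equation}\label{eq:pathwise}
  \|X_1-\hat Y_1\|\le e^{2\sqrt\beta K\Lambda+\beta K^2}
  \Big(\max_{n\le N}\|S_n\|+h\sum_{i<N}\delta_i\Big).
\end{equation}

\emph{The first term.} The sequence $(S_n)$ is a martingale independent of
$\Lambda$. By Doob's inequality and \eqref{eq:pyth}, $\max_n\|S_n\|$ has
$L^2$-norm at most $2\beta Kh$. By \eqref{eq:moments}, its contribution to
\eqref{eq:pathwise} is at most $Ch$ in $L^2$.

\emph{The second term.} Let $G=g(X_t+\sigma_t\xi_1)$. Under $\PP_0$, both $X_1$
and $X_t+\sigma_t\xi_1$ have law $\N(0,\beta\Id)$. H\"older's inequality and
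\eqref{eq:moments} therefore give $\E G^8=\E_0[g(X_1)G^8]\le C$, and so
$\|\xi_1G\|_{L^4}\le\|\xi_1\|_{L^8}\|G\|_{L^8}\le C\sqrt d$. For centered
i.i.d.\ vectors $Z_j$, expanding the fourth power shows that
$\E\|Z_1+\dots+Z_M\|^4\le3M^2\,\E\|Z_1\|^4$. Given $X_{t_i}$, both
$p-\nabla q$ and $\widetilde q-q$ are averages of such vectors, the former by
Stein's identity. Hence
\[
  \|\delta_i\|_{L^4}\le\frac C{\sqrt M}\Big(\frac{\sqrt d}{\sigma_{t_i}}+1\Big),
  \qquad h\sum_{i<N}\|\delta_i\|_{L^4}\le C\sqrt{d/M}.
\]
The exponential in \eqref{eq:pathwise} has $L^4$-norm at most $C$ by
\eqref{eq:moments}, so the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\end{document}
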